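# Exact L² minimax constants and sharp adaptation in the random coefficients binary choice model under integrability conditions on the design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the density of the coefficients in the random coefficients binary choice model on $\mathbb S^{d-1}$. The loss is the squared $\mathrm L^2$ norm. The density lies in a Sobolev ellipsoid or a Besov ellipsoid $B^s_{2,q}$, with $s>0$ and $1\le q<\infty$, and satisfies a support condition that identifies it, such as being carried by an unknown hemisphere. Gautier and Le Pennec found the minimax rate up to logarithmic factors when the design density $f_X$ is known and bounded above and below. We find the minimax risk with its exact asymptotic constant for every design such that $1/f_X$ is integrable. For an unknown hemisphere, this condition is also necessary for the rate $n^{-2s/(2s+2d-1)}$. If $1/f_X$ belongs to $\mathrm L\log\mathrm L$, one estimator attains the constant without knowing the design, the smoothness, the radius or the support. If the logarithm in this condition is replaced by a function of smaller order, even the rate cannot always be attained adaptively.

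**Key Words:** Binary choice, random coefficients, inverse problems, Pinsker constant, adaptation, random design.

## 1 Introduction

In a binary choice model an agent compares the utilities of two alternatives, and the statistician sees only which one is larger. Random coefficients in the utilities allow tastes to differ across agents. After normalization, the data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$$Y=\operatorname{sign}\langle X,\beta\rangle \tag{1}$$
and $X,\beta$ are independent elements of $\mathbb S^{d-1}$, $d\ge2$. If $Z$ is the vector of regressors in the original scale, then $X=(1,Z)/|(1,Z)|$, so $X$ lies in $H^+=\{x\in\mathbb S^{d-1}:x_1\ge0\}$. We want to estimate the density $f$ of $\beta$ with respect to the surface measure $\sigma$. This is an inverse problem with random design, because
$$R_f(x)\triangleq\mathbb E[Y|X=x]=\int\operatorname{sign}\langle x,b\rangle f(b)\,d\sigma(b)\triangleq\mathcal Kf(x). \tag{2}$$

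Ichimura and Thompson [10] proved identification when $\beta$ lies in some hemisphere. Gautier and Kitamura [5] gave an estimator based on spherical harmonics, and asked for lower bounds that account for a degenerate design. The closest work is that of Gautier and Le Pennec [6]. They showed that needlet thresholding adapts over the ellipsoids $B^s_{r,q}$ under $\mathrm L^p$ losses, up to logarithmic factors. For $p=r=2$ their lower and upper bounds on the squared risk have orders
$$r_n=n^{-2s/(2s+\kappa)}\quad\text{and}\quad(\log n)^{1+2s/(2s+\kappa)}r_n,\qquad\kappa=2d-1.$$
This comparison requires a known design density $f_X$, bounded above and below. For other designs their upper bound contains the error of a preliminary estimator of $f_X$. Their lower bound perturbs the uniform density, which does not satisfy the identifying condition.

The goal of this paper is to replace these bounds, for $p=r=2$ and $1\le q<\infty$, by an asymptotic equality. For example, consider the densities carried by an unknown hemisphere whose Sobolev seminorm $[f]$ is at most $M$, and suppose that one of them has $[f]<M$. We prove that, for **every** law of $X$, the minimax risk satisfies
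$$\lim_{n\to\infty}\frac{\mathcal R_n}{r_n}=\mathsf P\sup_{[f]<M}\left(M^2-[f]^2\right)^{\frac{\kappa}{2s+\kappa}}\left(\frac{|\mathbb S^{d-2}|}{4(2\pi)^{2d-3}}\int_{H^+}\frac{1-R_f^2}{f_X}\,d\sigma\right)^{\frac{2s}{2s+\kappa}}, \tag{3}$$
where the supremum is over the class, $f_X$ is the density of the absolutely continuous part of the law of $X$, and
$$\mathsf P=\frac1\kappa(2s+\kappa)^{\frac\kappa{2s+\kappa}}\Big(\frac s{s+\kappa}\Big)^{\frac{2s}{2s+\kappa}}.$$
The limit is finite if and only if $1/f_X$ is integrable. Theorems 4 and 6 also cover Besov ellipsoids and other supports when $1/f_X$ is integrable. They give one estimator that attains all these constants when $1/f_X\in\mathrm L\log\mathrm L$. Theorem 7 shows that the logarithm is needed. We make no claim for other values of $p$ and $r$.

Exact constants originate with Pinsker [16]. See [11] for white noise on the sphere and [2] for adaptation in diagonal inverse problems. In regression on an interval, Efromovich and Pinsker [4] showed that the constant involves the integral of the noise variance divided by the design density. Rates under degenerate designs are studied in [15] for inverse problems on an interval and in [8] for the linear random coefficients model. In model (1) the noise variance depends on $f$ and can vanish. Moreover, the support restricts the variable $b$ while the design weights the variable $x$, so no fixed basis makes the problem diagonal. Lemma 2 describes how these two features interact.

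Several tools are borrowed. The lower bound uses the van Trees method [7], with a prior variance proportional to the local noise level, as is classical in heteroscedastic regression. The duality construction of cubature weights is due to [14]. Such weights were combined with filters for noisy data in [12] and with hold-out selection in [13]. Weights that avoid estimating $f_X$ also appear in [9], where an extension to the present model is suggested. The last step in the proof of Theorem 7 is a constrained risk argument in the manner of [1].

## 2 Preliminaries

We write $\mathbb S=\mathbb S^{d-1}$, $m=d-1$ and $\nu=d/2$, so that $\kappa=m+2\nu$. The norm of $\mathrm L^2(\mathbb S)$ is $\|\cdot\|$, and $\check f(b)=f(-b)$. Constants in $\lesssim$ and $\simeq$ may depend on the design, the class and fixed auxiliary functions, but not on $n$ or on the frequencies $T,K$. A term $O(T^{-\infty})$ is $O(T^{-l})$ for every $l$.

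### 2.1 Harmonic analysis on the sphere

Let $L_k$ denote both the projector on the harmonics of degree $k$ and its kernel. Then $\|L_k(x,\cdot)\|^2=d_k/|\mathbb S|$, where $d_k\sim2k^{m-1}/(m-1)!$. Put $\Pi_K=\sum_{k\le K}L_k$ and $\Lambda=\sum_kkL_k$. Polynomials of degree at most $K$ satisfy the Nikolskii inequality $\|P\|_\infty\lesssim K^{m/p}\|P\|_p$.

If $\phi\in C_c^\infty([0,\infty))$ is constant near $0$, the kernel $\Phi_T$ of $\phi(\Lambda/T)$ satisfies, for every $l$ ([3], Section 2.6),
$$|\nabla_x^i\Phi_T(x,y)|\le C_lT^{m+i}(1+T\operatorname{dist}(x,y))^{-l},\qquad i=0,1. \tag{4}$$

On odd functions we define the unitary involution $U=\sum_{k\text{ odd}}(-1)^{(k-1)/2}L_k$. A function is identified with the operator of multiplication by it, and $[A,B]=AB-BA$.

**Lemma 1** *Let $\chi,\tau\in C^\infty(\mathbb S)$.*

*(i) The operator norm of $[\phi(\Lambda/T),\chi]$ is $O(1/T)$ if $\phi\in C_c^\infty(\mathbb R)$, and $o(1)$ if $\phi\in C_c(\mathbb R)$.*

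*(ii) If $\chi,\tau$ are even, $P$ is odd and $\Pi_TP=0$, then $\|[U\chi U,\tau]P\|\lesssim\|P\|/T$.*

**Proof.** We use standard facts from [18]. The operator $\Lambda=(-\Delta+(d-2)^2/4)^{1/2}-(d-2)/2$ is a self-adjoint elliptic pseudodifferential operator of order 1. The commutator of scalar operators of orders $a$ and $a'$ has order $a+a'-1$, and an operator of order $a$ maps $\mathrm H^a$ to $\mathrm L^2$. By Egorov's theorem, $e^{it\Lambda}\chi e^{-it\Lambda}$ is pseudodifferential of order 0.

Thus $[\Lambda,\chi]$ is bounded and $\|[e^{it\Lambda/T},\chi]\|\lesssim|t|/T$. Fourier inversion gives the first claim in (i), and uniform approximation gives the second. On odd functions $U\chi U=e^{i\pi\Lambda/2}\chi e^{-i\pi\Lambda/2}$, whose commutator with $\tau$ has order $-1$. This gives (ii). □

Let $\mathsf FG(x)$ be the integral of $G$ over the great sphere $\mathbb S\cap x^\perp$. For $d=2$ it is a sum over two points. Put
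$$e_x^\phi=\sum_{k\text{ odd}}\phi(k/T)L_k(x,\cdot),\qquad c_d=\frac1{(m-1)!\,|\mathbb S^{d-1}||\mathbb S^{d-2}|}=\frac1{2(2\pi)^m}.$$

**Lemma 2** *The following hold uniformly in $x$ as $T\to\infty$.*

*(i) If $\phi\in C_c([0,\infty))$ and $G$ is continuous, then*
$$T^{-m}\int G\,(Ue_x^\phi)^2d\sigma\to c_d\,\mathsf FG(x)\int_0^\infty\phi^2t^{m-1}dt. \tag{5}$$

*(ii) If $\phi\in C_c^\infty((0,\infty))$ and $\tau$ is even and continuous, then $\|(\tau-\tau(x))e_x^\phi\|=o(T^{m/2})$.*

**Proof.** Write $L_k(x,b)=(d_k/|\mathbb S|)^{1/2}p_k(\langle x,b\rangle)$. The orthonormal Gegenbauer polynomials $p_k$ satisfy $tp_k=\alpha_{k+1}p_{k+1}+\alpha_kp_{k-1}$, with $\alpha_0=0$ and $\alpha_k\to1/2$. Let $z_k=\phi(k/T)(d_k/|\mathbb S|)^{1/2}$. Since the signs in $U$ alternate,
$$\|\langle x,\cdot\rangle Ue_x^\phi\|^2=\sum_{k\text{ even}}(\alpha_kz_{k-1}-\alpha_{k+1}z_{k+1})^2.$$
There are $O(T)$ nonzero terms. All are $O(T^{m-1})$, and those with $k\ge\sqrt T$ are uniformly $o(T^{m-1})$. The sum is therefore $o(T^m)$.

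So the measure $T^{-m}(Ue_x^\phi)^2d\sigma$ concentrates near $x^\perp$. It is invariant under the orthogonal maps that fix $x$, and its mass tends to $c_d|\mathbb S^{d-2}|\int\phi^2t^{m-1}dt$. Uniform continuity of $G$ gives (i). Part (ii) follows from (4) and $2e_x^\phi=\Phi_T(x,\cdot)-\Phi_T(-x,\cdot)$. □

### 2.2 Besov and Sobolev ellipsoids

Fix $s>0$, $1\le q<\infty$, and a continuous function $w$ supported in $[1/4,1]$ such that $\sum_{j\in\mathbb Z}w^2(t/2^j)>0$ for all $t>0$. For a measure $\mu$ on $(0,\infty)$ and a function $f$ on $\mathbb S$, define
$$\mathcal N(\mu)^q=\sum_{j\in\mathbb Z}2^{jsq}\Big(\int w^2(t/2^j)\,d\mu(t)\Big)^{q/2},\qquad[f]^q=\sum_{j\in\mathbb Z}2^{jsq}\|w(\Lambda/2^j)f\|^q.$$
We write $\mathcal N(a)$ when $d\mu=a\,dt$.

Let $b$ be the needlet window of [6]. For $w(t)=b(2t)$, exactness of the needlet quadrature shows that the Besov norm used there satisfies $\|f\|_{B^s_{2,q}}^q=|\mathbb S|^{-q}+[f]^q$ for every density $f$. For $w(t)=t^sb(2t)$ and $q=2$, we obtain the Sobolev seminorm $[f]=\|\Lambda^sf\|$.

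The definition gives
$$\sum_{k\ge K}\|L_kf\|^2\lesssim[f]^2K^{-2s},\qquad K>0. \tag{6}$$
Conversely, if $\|G\|\lesssim1$ and $\|\Lambda^{2l}G\|\lesssim T^{2l}$ for an integer $l\ge s$, then
$$2^{js}\|w(\Lambda/2^j)G\|\lesssim T^s\min(2^j/T,\,T/2^j)^s. \tag{7}$$

### 2.3 The hemispherical transform

The operator $\mathcal K$ vanishes on even functions. On odd functions it is twice the hemispherical transform, and its eigenvalue in odd degree $k$ is [17]
$$\lambda_k=2(-1)^{(k-1)/2}\pi^{\nu-1}\frac{\Gamma(k/2)}{\Gamma((k+d)/2)}.$$
Hence $|\lambda_k|\sim\lambda k^{-\nu}$, with $\lambda=4(2\pi)^{\nu-1}$. For $\phi\in C_c([0,\infty))$ it follows that, in $\mathrm L^2$ and uniformly in $x$,
$$\mathcal K^{\pm1}e_x^\phi=(\lambda T^{-\nu})^{\pm1}\big\{Ue_x^{t^{\mp\nu}\phi}+o(T^{m/2})\big\}. \tag{8}$$
For the upper sign we require that $\phi$ vanish near 0. We set
$$\gamma_d=\frac{16c_d}{\lambda^2}=\frac1{2(2\pi)^{2d-3}}.$$

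### 2.4 Identification of $f$

Let $\mathcal B(S)$ be the set of densities that vanish almost everywhere outside $S$ and satisfy $[f]\le M$.

**Assumption 3** *The class is $\mathcal B=\bigcup_{S\in\mathfrak S}\mathcal B(S)$, where $\mathfrak S=\{OS_0:O\in\mathcal O\}$ and $\mathcal O$ is a nonempty closed set of orthogonal matrices. The set $S_0$ is open, $S_0\cap(-S_0)=\emptyset$ and $\sigma(\partial S_0)=0$. Some $f\in\mathcal B(S_0)$ has $[f]<M$.*

This covers a known support and the unknown hemisphere of [10, 6]. The set $S_0$ need not lie in a hemisphere.

For $f\in\mathcal B$ put $g=f-\check f$. Then $f=g_+$, the positive part of $g$, and $R_f=\mathcal Kg/2$. For real $a,a'$ we have $(a_+-a'_+)^2+((-a)_+-(-a')_+)^2\le(a-a')^2$. Therefore every odd $\hat g$ satisfies
$$\|\hat g_+-f\|^2\le\tfrac12\|\hat g-g\|^2. \tag{9}$$

### 2.5 Random design

The law $P_X$ is an arbitrary probability on $H^+$. Let $f_X$ be the density of its absolutely continuous part, and let $v=1/f_X\in(0,\infty]$. We use the two conditions
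$$\text{(I)}\quad\int_{H^+}v\,d\sigma<\infty,\qquad\qquad\text{(II)}\quad\int_{H^+}v\log(2+v)\,d\sigma<\infty.$$
For example, if $Z$ is multivariate Student with $\alpha$ degrees of freedom, then $f_X\simeq x_1^{\alpha-1}$. Both conditions hold exactly when $\alpha<2$, whereas $f_X$ is bounded above and below only when $\alpha=1$.

## 3 Lower bound

Let $\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal B}\mathbb E\|\hat f-f\|^2$, where the estimators may use $P_X$ and $\mathcal B$. For $f\in\mathcal B(S)$, define $M_f=(M^q-[f]^q)^{1/q}$ and, with the convention $0\cdot\infty=0$,
$$D(f,S)=\gamma_d\int_{H^+}\frac{1-R_f(x)^2}{f_X(x)}\,\mathsf F\mathbf 1_S(x)\,d\sigma(x). \tag{10}$$
The factor $\mathsf F\mathbf 1_S(x)$ measures the coefficients in $S$ for which an agent is indifferent at $x$. We have $D(f,S)>0$. Indeed, a great sphere through a Lebesgue density point of $\{f>0\}$ in $S$ splits the mass of $f$ and meets $S$, and so do the nearby great spheres.

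Next define
$$\mathcal L(\epsilon,M)=\sup\Big\{\int_0^\infty\frac{a(t)\,\epsilon t^{\kappa-1}}{a(t)+\epsilon t^{\kappa-1}}\,dt:\ a\ge0,\ \mathcal N(a)\le M\Big\}. \tag{11}$$
For $\epsilon,M>0$ this is positive and nondecreasing in each argument. It is finite, as one sees by bounding the integrand by $\epsilon t^{\kappa-1}$ for $t\le1$ and by $a$ for $t>1$. The substitutions $a\mapsto c^2a$ and $a\mapsto T^{-2s-1}a(\cdot/T)$ give
$$\mathcal L(c^2\epsilon,cM)=c^2\mathcal L(\epsilon,M),\qquad\mathcal L(\epsilon T^{-2s-\kappa},M)=T^{-2s}\mathcal L(\epsilon,M)\quad(T\in2^{\mathbb Z}). \tag{12}$$
So $\mathcal L$ is continuous, and it has order $\epsilon^{2s/(2s+\kappa)}M^{2\kappa/(2s+\kappa)}$.

In the Sobolev case, $\mathcal L$ equals $\mathsf P$ times this expression. This is Pinsker's computation. With $y=\epsilon t^{\kappa-1}$ and $\varphi=(1-(t/t_0)^s)_+$, one has $ay/(a+y)\le(t/t_0)^{2s}a+\varphi^2y$, with equality for $a=y((t_0/t)^s-1)_+$. One then chooses $t_0$ so that $\int t^{2s}a\,dt=M^2$.

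The benchmark for the minimax risk is
$$\mathcal R_n^*=\sup\big\{\mathcal L(D(f,S)/n,\,M_f):\ S\in\mathfrak S,\ f\in\mathcal B(S),\ [f]<M\big\}. \tag{13}$$
Under (I), $D$ is bounded and $\mathcal R_n^*\simeq r_n$.

**Theorem 4** *Let Assumption 3 hold.*

*(i) Under (I), $\liminf\mathcal R_n/\mathcal R_n^*\ge1$.*

*(ii) If $\mathfrak S$ consists of all open hemispheres and (I) fails, then $\mathcal R_n/r_n\to\infty$.*

Part (ii) applies to every design with $\mathbb E|Z|^2<\infty$. In that case $\int x_1^{-2}f_Xd\sigma<\infty$, while $\int_{H^+}x_1^{-1}d\sigma=\infty$, so the Cauchy–Schwarz inequality rules out (I). For an unknown hemisphere, the rate $r_n$ thus requires regressors with an infinite second moment.

## 4 An estimator that does not use the density of the design

### 4.1 Cubature on the design points

Put $N=\lfloor n^{1/\kappa}\rfloor$ and $h=n^{-2/(4m+1)}$. Partition $H^+$ into Borel cells $Q$ with diameter at most $h$ and $\sigma(Q)\gtrsim h^m$. The Voronoi cells of a maximal $h/2$-separated set will do.

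For a subsample $I$, let $n_Q$ be its number of points in $Q$, and put $W_i^0=\sigma(Q)/n_Q$ when $X_i\in Q$. Let $(W_i)_{i\in I}$ be the vector of least Euclidean norm such that
$$\Big|\frac{W_i}{W_i^0}-1\Big|\le\frac1{\log n},\qquad\sum_{i\in I}W_iP(X_i)=\int_{H^+}P\,d\sigma \tag{14}$$
for all even polynomials $P$ of degree at most $2N$. When such a vector exists, define
$$\tilde g_I=4\sum_{i\in I}W_iY_i\sum_{k\le N,\ k\text{ odd}}\lambda_k^{-1}L_k(X_i,\cdot). \tag{15}$$

The estimators of [5, 6] use the weights $1/(nf_X(X_i))$, and their variance involves $\mathbb E[Y^2|X]=1$. With the weights (14) it involves only $\operatorname{Var}(Y|X)=1-R_f^2$, as (10) requires.

### 4.2 A data-driven local choice of the filter

A *filter* is a smooth function $[0,\infty)\to[0,1]$ that equals 1 near 0 and vanishes on $[1,\infty)$. Fix a sequence of filters $\phi_1,\phi_2,\dots$ that contains, for each integer $i\ge2$, a uniformly dense subset of the filters equal to 1 on $[0,1/i]$.

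For an integer $2\le\ell\le\sqrt{\log n}$, let $I'_\ell=\{1,\dots,\lceil n/\ell\rceil\}$ and let $I_\ell$ be its complement. Let $\Theta_\ell$ be the set of pairs $\theta=(\phi_j,K)$ with $j\le\ell$ and $K$ a power of two in $[n^{2/\ell},N]$. Put
$$\hat g_\theta=\phi_j(\Lambda/K)\tilde g_{I_\ell},\qquad p_\theta=\frac{K^\kappa}{n\ell}.$$

For $u\in\mathbb S$, let $\omega_u(b)$ be proportional to $\langle u,b\rangle^{2\ell}$, normalized so that $\int\omega_u(b)\,d\sigma(u)=1$. The normalizing factor is $O(\ell^{m/2})$. Write $\|G\|_u^2=\int\omega_uG^2d\sigma$. For a nonempty set $\Theta\subset\Theta_\ell$, define, breaking ties in a fixed order,
$$\hat\theta(u)=\arg\min_{\theta\in\Theta}\big\{\|\hat g_\theta-\tilde g_{I'_\ell}\|_u^2+p_\theta\big\},\qquad\hat f_{\ell,\Theta}=\Big(\int\omega_u\,\hat g_{\hat\theta(u)}\,d\sigma(u)\Big)_+.$$

It remains to choose $\ell$. Using the weights of $I'_\ell$, put
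$$\eta_\ell=n^{-1/\ell}+\sum_{i\in I'_\ell}W_i\,(nW_i-n^{1/\ell})_+.$$
Let $\hat\ell$ be the largest $\ell$ for which both sets of weights exist and $\ell^{d+2}\eta_\ell\log n\le1$. Our estimator is $\hat f^*=\hat f_{\hat\ell,\Theta_{\hat\ell}}$. It depends only on the data. Whenever one of these definitions fails, the corresponding estimator is set to 0.

### 4.3 A general inequality

We write $\mathbb E_X$ for expectation conditional on $X_1,\dots,X_n$.

**Theorem 5** *Let Assumption 3 and (I) hold. There are constants $c,C>0$ and, for large $n$, an event $\Omega_n$ determined by the design, with $\mathbb P(\Omega_n^c)\le e^{-n^c}$, on which all the weights exist and the following holds. For every $f\in\mathcal B$, every $2\le\ell\le\sqrt{\log n}$ and every nonempty $\Theta\subset\Theta_\ell$ with largest frequency $\bar K$,*
$$\begin{aligned}\mathbb E_X\|\hat f_{\ell,\Theta}-f\|^2\le{}&\frac{\ell+1}{\ell-1}\int\min_{\theta\in\Theta}\Big\{\tfrac12\mathbb E_X\|\hat g_\theta-g\|_u^2+p_\theta\Big\}d\sigma(u)\\&+C\ell N^{-2s}+C|\Theta|\,\ell^d\eta_\ell\,\frac{\bar K^\kappa}n\exp\Big(-\frac c{\ell^{d+1}\eta_\ell}\Big).\end{aligned} \tag{16}$$

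The minimum is inside the integral. This is what allows adaptation to the support.

### 4.4 Sharp adaptive estimation over Besov ellipsoids

**Theorem 6** *Let $d\ge2$, $s>0$ and $1\le q<\infty$, and let Assumption 3 hold.*

*(i) Under (I), $\mathcal R_n/\mathcal R_n^*\to1$.*

*(ii) Under (II),*
$$\sup_{f\in\mathcal B}\mathbb E\|\hat f^*-f\|^2=(1+o(1))\,\mathcal R_n=(1+o(1))\,\mathcal R_n^*.$$

Thus, under (II), knowledge of $P_X$, $s$, $q$, $w$, $M$ and the support would not improve the asymptotic maximal risk of $\hat f^*$. The limits are taken for a fixed design and a fixed class.

For a hemisphere, $\mathsf F\mathbf 1_S=|\mathbb S^{d-2}|/2$ almost everywhere, so (i) gives (3) under (I). When (I) fails, Section 6.4 shows that both sides of (3) are infinite.

## 5 The case where $1/f_X$ is integrable but not in $\mathrm L\log\mathrm L$

The difference between the two conditions in Theorem 6 cannot be removed.

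**Theorem 7** *Let $\Psi:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\Psi(t)=o(\log t)$ as $t\to\infty$. Let $f_0$ be a $C^\infty$ density such that $S=\{f_0>0\}$ is an open hemisphere. There is a design with $\int v\Psi(v)\,d\sigma<\infty$ such that the following holds for all $s>1/2$, all $q,w$ as in Section 2.2, and all $M>[f_0]$. If an estimator satisfies $\mathbb E_{f_0}\|\hat f-f_0\|^2=O(n^{-\gamma}r_n)$ for some $\gamma>0$, then*
$$\limsup_{n\to\infty}\ r_n^{-1}\sup_{f\in\mathcal B(S)}\mathbb E\|\hat f-f\|^2=\infty.$$

This design satisfies (I), so Theorem 6 (i) applies at every smoothness. But $f_0$ lies in an ellipsoid of every smoothness $s'>s$. Hence no estimator attains the minimax rates of both classes, even if the design is known.

## 6 Proof of Theorem 4

Here and in Section 8, $T$ is the largest power of two with $T^{2s+\kappa}\le n$, and $\epsilon_n=T^{2s+\kappa}/n$. Under (I), (12) gives $T^{2s}\mathcal R_n^*=\mathcal C(\epsilon_n)$, where
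$$\mathcal C(\epsilon)=\sup\mathcal L(\epsilon D(f,S),M_f)$$
and the supremum is as in (13). This function is continuous, because $\mathcal C(\epsilon)\le\mathcal C(c\epsilon)\le c\,\mathcal C(\epsilon)$ for $c\ge1$. Arguing along subsequences, we may assume that $\epsilon_n\to\epsilon>0$.

Take any design, $S\in\mathfrak S$, $f_0\in\mathcal B(S)$ with $[f_0]<M$, and $0<D'<D(f_0,S)$. We shall prove that
$$\liminf T^{2s}\mathcal R_n\ge\mathcal L(\epsilon D',M_{f_0}). \tag{17}$$

### 6.1 Choice of three profiles

Mix $f_0$, with a small weight $\delta$, with a smooth density that is positive exactly on $S$. This changes $[f_0]$ by $O(\delta)$. By concavity of $1-R^2$, the new value of $D$ is at least $(1-\delta)D(f_0,S)$. We may therefore assume that $f_0$ is bounded below on compact subsets of $S$. Write $R_0=R_{f_0}$.

*Location.* By monotone convergence, there is $\chi\in C_c^\infty(S)$ with $0\le\chi\le1$ such that $F=\mathsf F(\chi^2)$ satisfies $\gamma_d\int_{H^+}F(1-R_0^2)v\,d\sigma>D'$.

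Let $\mathcal X$ be the set of $x\in H^+$ for which $\operatorname{supp}\chi$ meets both closed hemispheres $\{\pm\langle x,\cdot\rangle\ge0\}$. Then $F=0$ on $H^+\setminus\mathcal X$. Since $f_0$ is bounded below on a neighborhood of $\operatorname{supp}\chi$, both hemispheres have $f_0$-mass bounded below when $x\in\mathcal X$. Hence
$$\inf_{\mathcal X}(1-R_0^2)>0. \tag{18}$$

*Direction.* There is an even polynomial $\tau$ such that
$$D'\int_{\mathcal X}\frac{\tau^4F}{1-R_0^2}\,dP_X<\gamma_d\Big(\int_{H^+}\tau^2F\,d\sigma\Big)^2. \tag{19}$$
To see this, first take $\tau^2=\min((1-R_0^2)v,L)$ on $H^+$. Set it to 0 on a $\sigma$-null set that contains the equator and carries the singular part of $P_X$, and extend it evenly. The integral on the left of (19) is then at most $\int_{H^+}\tau^2F\,d\sigma$. The latter exceeds $D'/\gamma_d$ for large $L$, so (19) holds. By (18), it still holds for an even polynomial close to $\tau$ in $\mathrm L^4(\sigma+P_X+P_{-X})$.

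*Frequency.* Take $a$ with $\sqrt a\in C_c((0,\infty))$, $a$ the square of a smooth function, and $\mathcal N(a)<M_{f_0}$. Such functions suffice in the supremum (11): truncate, approximate $\sqrt a$ in $\mathrm L^2$, and multiply by a constant close to 1. Choose $\phi\in C_c^\infty((0,\infty))$ such that
$$a=J\phi^2t^{m-1},\qquad J=2c_d\int_{H^+}\tau^2F\,d\sigma.$$
Finally put $y=\epsilon D't^{\kappa-1}$ and $\psi=y/(a+y)$.

### 6.2 The prior

Let $\xi$ be a random odd polynomial of degree at most $T\max\operatorname{supp}\phi$, with independent coordinates in an orthonormal basis. Their common density is the square of a smooth compactly supported function. It has mean 0, variance 1 and Fisher information at most $1+\delta$. Such a density is obtained by approximating the normal density. Define
$$P_\xi=T^{-s-m/2}\,U\tau\phi(\Lambda/T)\xi,\qquad A\xi=\chi\Big(P_\xi-\frac{\int\chi P_\xi}{\int\chi}\Big),\qquad f_\xi=f_0+A\xi.$$

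The harmonic degrees in $P_\xi$ lie in an interval $[cT,CT]$. As $\chi$ is smooth, the centering term in $A$ has operator norm $O(T^{-\infty})$. We omit it in the asymptotic computations below. For every $\xi$ in the support of the prior, the Leibniz rule gives
$$\int A\xi\,d\sigma=0,\qquad\|\Lambda^{2l}A\xi\|\lesssim T^{2l-s}\quad(l=0,1,\dots). \tag{20}$$

The Hilbert–Schmidt norm of $A$ is computed by Lemma 2:
$$T^{2s}\|A\|_{HS}^2=T^{-m}\int_{\mathbb S}\|\chi U\tau e_x^\phi\|^2d\sigma(x)+o(1)\to\int a\,dt.$$
Let $\psi_1$ be smooth on $(0,\infty)$ and let $\psi_2\in C_c((0,\infty))$. Replacing $\phi$ by $\phi\psi_1$ gives the first limit below. Lemma 1 (i) and uniform approximation of $\psi_2$ then give the second:
$$T^{2s}\|A\psi_1(\Lambda/T)\|_{HS}^2\to\int\psi_1^2a\,dt,\qquad T^{2s}\|\psi_2(\Lambda/T)A\|_{HS}^2\to\int\psi_2^2a\,dt. \tag{21}$$

We now show that $\mathbb P(f_\xi\in\mathcal B(S))\to1$. For each $b$, the linear form $\xi\mapsto P_\xi(b)$ has norm $O(T^{-s})$. Hoeffding's inequality gives $\mathbb E\|P_\xi\|_p^p\lesssim T^{-sp}$. The Nikolskii inequality with $p>m/s$ shows that $\|P_\xi\|_\infty\to0$ in probability. So $f_\xi$ is a density carried by $S$, with probability tending to 1.

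For fixed $i\in\mathbb Z$, consider $T^{2s}\|w(\Lambda/2^iT)A\xi\|^2$. It is a quadratic form in $\xi$ with rank $O(T^m)$ and operator norm $O(T^{-m})$, so its variance is $O(T^{-m})$. By (21) it converges in probability to $\int w^2(t/2^i)a\,dt$.

By (7) and (20), the levels $j$ with $|j-\log_2T|>i_0$ make a uniformly small contribution to $[A\xi]$ when $i_0$ is large. On the remaining levels the contribution of $f_0$ tends to 0, since $q<\infty$. Therefore, in probability,
$$[f_\xi]^q\to[f_0]^q+\mathcal N(a)^q<M^q.$$

### 6.3 The Bayes risk

Put $R_\xi=\mathcal Kf_\xi$. Outside $\mathcal X$ we have $R_\xi=R_0$, because $A\xi$ has integral 0 and is supported on one side of $x^\perp$. On $\mathcal X$ we have $|R_\xi-R_0|\lesssim T^{-s}$. By (18), for large $n$ the probabilities $(1\pm R_\xi)/2$ define a model for every $\xi$ in the support of the prior, even when $f_\xi$ takes negative values.

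Let $\mathsf s$ be the gradient in $\xi$ of the logarithm of the joint density of $\xi$ and the data. Let $B=A\psi(\Lambda/T)$ and $\mathrm{sg}_x=\operatorname{sign}\langle x,\cdot\rangle$. For an estimator with bounded norm, integration by parts gives $\mathbb E\langle\hat f-f_\xi,B\mathsf s\rangle=\operatorname{tr}(B^*A)$.

The score of one observation is $Y(1+YR_\xi(X))^{-1}A^*\mathrm{sg}_X$. Given $\xi$, these scores are independent and centered. Expanding $\mathbb E\|\hat f-f_\xi-B\mathsf s\|^2\ge0$ therefore yields
$$\mathbb E\|\hat f-f_\xi\|^2\ge2\operatorname{tr}(B^*A)-(1+\delta)\|B\|_{HS}^2-(1+o(1))\,n\int_{\mathcal X}\frac{\|BA^*\mathrm{sg}_x\|^2}{1-R_0^2(x)}\,dP_X(x). \tag{22}$$

To evaluate the last term, put $\varphi=\phi^2\psi$, $\chi^+=(\chi+\check\chi)/2$ and $e=e_x^{t^{-\nu}\varphi}$. The odd part of $\chi\,\mathrm{sg}_x$ is $\chi^+\mathrm{sg}_x$, and $\varphi(\Lambda/T)\mathrm{sg}_x=\mathcal Ke_x^\varphi$. In $\mathrm L^2$ and uniformly in $x$,
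$$\begin{aligned}T^{2s+m}BA^*\mathrm{sg}_x&=\chi U\tau\varphi(\Lambda/T)\tau U\chi^+\mathrm{sg}_x+O(T^{-\infty})\\&=\chi U\tau^2U\chi^+\mathcal Ke_x^\varphi+O(T^{-1})&&\text{(Lemma 1 (i))}\\&=\lambda T^{-\nu}\chi U\tau^2(U\chi^+U)e+o(T^{-1/2})&&\text{(by (8))}\\&=\tfrac12\lambda T^{-\nu}\tau^2(x)\,\chi^2Ue+o(T^{-1/2}).\end{aligned}$$
The last line uses Lemmas 1 (ii) and 2 (ii), and $\chi\chi^+=\chi^2/2$. By (5) and $\chi^4\le\chi^2$,
$$T^{4s+\kappa}\|BA^*\mathrm{sg}_x\|^2\le\frac{\lambda^2c_d}{4J^2}\,\tau^4(x)F(x)\int a^2\psi^2t^{1-\kappa}dt+o(1).$$
Here $4J^2/(\lambda^2c_d)$ is the right side of (19). Combining (18), (19), (21) and (22), we obtain, uniformly in the estimator,
$$\begin{aligned}T^{2s}\,\mathbb E\|\hat f-f_\xi\|^2&\ge\int\Big(2a\psi-(1+\delta)a\psi^2-\frac{a^2\psi^2}y\Big)dt-o(1)\\&\ge\int\frac{ay}{a+y}\,dt-\delta\int a\,dt-o(1).\end{aligned}$$

### 6.4 Conclusion

Project an arbitrary estimator on a ball of $\mathrm L^2$, with center $f_0$ and radius $CT^{-s}$, that contains all the $f_\xi$. The Bayes risk of the projection is at most the maximal risk of the original estimator over $\mathcal B$, plus
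$$4C^2T^{-2s}\,\mathbb P(f_\xi\notin\mathcal B)=o(T^{-2s}).$$
Letting $\delta\to0$ and taking the supremum over $a$ proves (17). Part (i) follows by letting $D'\uparrow D(f_0,S)$ and taking the supremum over $f_0$ and $S$.

For (ii), take a density $f_0$ with $[f_0]<M$ that is positive exactly on an open hemisphere. Then $1-R_{f_0}^2$ vanishes only at the pole of this hemisphere and its antipode. Rotate $f_0$ to a density $f_1$ with a different axis. By continuity, $(1-R_{f_0}^2)+(1-R_{f_1}^2)$ is bounded below. If (I) fails, one of the two values of $D$ is infinite. Letting $D'\to\infty$ in (17) finishes the proof. □

## 7 Proof of Theorem 5

### 7.1 The weights

Let $v_Q$ be the mean of $v$ on $Q$. By the Cauchy–Schwarz inequality and (I),
$$P_X(Q)\ge\sigma(Q)/v_Q\gtrsim h^{2m}.$$
Let $\Omega_n$ be the event that $n_Q\ge(1-1/\log n)|I|P_X(Q)$ for all cells $Q$ and all subsamples $I=I_\ell,I'_\ell$. Since $nh^{2m}=n^{1/(4m+1)}$, the Chernoff bound and a union bound give $\mathbb P(\Omega_n^c)\le e^{-n^c}$ for large $n$.

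**Lemma 8** *For large $n$, the weights (14) exist on $\Omega_n$. Uniformly on $\Omega_n$, over these subsamples and over $f\in\mathcal B$,*
$$W_i\le(1+o(1))\frac{v_Q}{|I|}\quad(X_i\in Q),\qquad\sum_{X_i\in Q}W_i\le(1+o(1))\sigma(Q), \tag{23}$$
$$\|\mathbb E_X\tilde g_I-g\|\lesssim N^{-s}. \tag{24}$$

**Proof.** Every cell is occupied on $\Omega_n$. Split each cell into pieces of measures $W_i^0$. Let $\pi$ send the $i$th piece to $X_i$ and be the identity outside $H^+$, so that $\operatorname{dist}(\pi x,x)\le h$. A polynomial $P$ of degree at most $K$ satisfies
$$\|P\circ\pi\|\lesssim(1+Kh)^{m/2}\|P\|,\qquad\|P\circ\pi-P\|_1\lesssim Kh\|P\|_1\quad\text{if }Kh\le1. \tag{25}$$
Indeed, reproduce $P$ with a kernel $\Phi_K$ as in (4), with $\phi=1$ on $[0,1]$. The integral of $|\Phi_K(\pi x,y)|$ is $O(1)$ in $y$ and $O((1+Kh)^m)$ in $x$, so Schur's test gives the first bound for all $K$. When $Kh\le1$, the gradient bound shows that the integral of $|\Phi_K(\pi x,y)-\Phi_K(x,y)|$ in $x$ is $O(Kh)$. This gives the second.

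The product $Nh$ is bounded by a negative power of $n$. For even $P$ of degree at most $2N$, (25) therefore gives
$$\Big|\int_{H^+}P\,d\sigma-\sum_iW_i^0P(X_i)\Big|\lesssim Nh\|P\|_{\mathrm L^1(H^+)}\lesssim Nh\sum_iW_i^0|P(X_i)|.$$
By the Hahn–Banach theorem, the linear form on the left equals $\sum_iW_i^0t_iP(X_i)$ for some $t_i$ with $\max|t_i|\lesssim Nh$. The weights $W_i^0(1+t_i)$ satisfy (14). Then (23) follows from (14) and the definition of $\Omega_n$.

Write $R=R_f$, which is continuous. We have $R-\Pi_NR=\sum_KP_K$ over $K=N,2N,4N,\dots$, where $P_K=(\Pi_{2K}-\Pi_K)R$. By (6), $\|P_K\|\lesssim K^{-s-\nu}$. As $\nu>m/2$, the series converges uniformly, and (25) gives
$$\Big(\sum_iW_i(R-\Pi_NR)^2(X_i)\Big)^{1/2}\lesssim\sum_K(K/N)^{m/2}K^{-s-\nu}\lesssim N^{-s-\nu}.$$
For odd $P$ of degree at most $N$, exactness in (14) yields
$$\langle\mathbb E_X\tilde g_I-\Pi_Ng,P\rangle=4\sum_iW_i\,(R-\Pi_NR)(X_i)\,\mathcal K^{-1}P(X_i).$$
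It also yields $\sum_iW_i(\mathcal K^{-1}P)^2(X_i)=\frac12\|\mathcal K^{-1}P\|^2\lesssim N^{2\nu}\|P\|^2$. The Cauchy–Schwarz inequality and (6) prove (24). □

### 7.2 The selection step

Work on $\Omega_n$, conditionally on the design and on the responses in $I_\ell$. Write $\tilde g_{I'_\ell}=g+\rho+\mathcal E$, where $\mathcal E$ is centered and $\|\rho\|\lesssim N^{-s}$.

Fix $u$ and $\theta,\theta'\in\Theta$, and let $K$ be the larger of their two frequencies. Define
$$P=\frac{\omega_u(\hat g_{\theta'}-\hat g_\theta)}{\|\hat g_{\theta'}-\hat g_\theta\|_u},\qquad\zeta_{\theta'}=\langle\mathcal E,P\rangle=4\sum_{i\in I'_\ell}W_i(Y_i-R(X_i))P_1(X_i),$$
where $P_1=\mathcal K^{-1}\Pi_NP$ and $0/0=0$. The polynomial $P$ is odd, has degree at most $K+2\ell\le3K$, and satisfies $\|P\|^2\le\|\omega_u\|_\infty\lesssim\ell^m$.

Using $nW_i\le n^{1/\ell}+(nW_i-n^{1/\ell})_+$, exactness, the Nikolskii inequality and $K\ge n^{2/\ell}$, we get
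$$n\sum_iW_i^2P_1(X_i)^2\le\tfrac12n^{1/\ell}\|P_1\|^2+\eta_\ell\|P_1\|_\infty^2\lesssim\eta_\ell K^m\|P_1\|^2\lesssim\ell^m\eta_\ell K^\kappa.$$
By Hoeffding's inequality, $\mathbb P(\zeta_{\theta'}^2>t)\le2\exp(-cnt/(\ell^m\eta_\ell K^\kappa))$. Since $p_\theta+p_{\theta'}\ge K^\kappa/(n\ell)$, integrating this tail gives
$$\mathbb E_X(4\ell\zeta_{\theta'}^2-p_\theta-p_{\theta'})_+\lesssim\ell^d\eta_\ell\frac{\bar K^\kappa}n\exp\Big(-\frac c{\ell^{d+1}\eta_\ell}\Big). \tag{26}$$

Put $e_\theta=\|\hat g_\theta-g\|_u$ and $\hat\theta=\hat\theta(u)$. The definition of $\hat\theta$ implies
$$\begin{aligned}e_{\hat\theta}^2+p_{\hat\theta}&\le e_\theta^2+p_\theta+2(e_{\hat\theta}+e_\theta)(\|\rho\|_u+|\zeta_{\hat\theta}|)\\&\le e_\theta^2+p_\theta+\ell^{-1}(e_{\hat\theta}^2+e_\theta^2)+4\ell\|\rho\|_u^2+4\ell\zeta_{\hat\theta}^2.\end{aligned}$$
Hence
$$(1-\ell^{-1})e_{\hat\theta}^2\le(1+\ell^{-1})e_\theta^2+2p_\theta+4\ell\|\rho\|_u^2+\sum_{\theta'\in\Theta}(4\ell\zeta_{\theta'}^2-p_\theta-p_{\theta'})_+.$$
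Take $\mathbb E_X$, apply (26), minimize over $\theta$ and integrate over $u$, noting that $\int\|\rho\|_u^2d\sigma(u)=\|\rho\|^2$. By (9) and Jensen's inequality, $\|\hat f_{\ell,\Theta}-f\|^2\le\frac12\int e_{\hat\theta(u)}^2d\sigma(u)$. This proves (16). □

## 8 Proof of Theorem 6

By Theorem 4, only the upper bounds remain to be proved.

### 8.1 The remainder terms

Whenever the weights exist, they sum to $\sigma(H^+)$. All our estimators therefore have norms bounded by a power of $n$, and $\Omega_n^c$ contributes $o(r_n)$ to the risk. On $\Omega_n$, (23) and Jensen's inequality give
$$\eta_\ell\le\bar\eta_{\ell,n}\triangleq n^{-1/\ell}+2\int_{H^+}(2\ell v-n^{1/\ell})_+\,d\sigma.$$

Under (I), $\bar\eta_{\ell,n}\to0$ for each fixed $\ell$. For part (i), choose a deterministic $\ell=\ell_n\to\infty$ so slowly that $\ell\le\sqrt{\log n}$ and $\ell^{\kappa+d+2}\bar\eta_{\ell,n}\to0$. Restrict $\Theta_\ell$ to the frequencies $T/\ell\le K\le\ell T$. Then $|\Theta|\lesssim\ell^2$, and the second line of (16) is $o(r_n)$.

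Under (II), $\bar\eta_{\ell,n}\log n\to0$ for each fixed $\ell$, because $\log L\int_{v>L}v\,d\sigma\to0$ as $L\to\infty$. So on $\Omega_n$ we have $\hat\ell\ge\ell_n$ for a deterministic sequence $\ell_n\to\infty$. As $\hat\ell$ depends only on the design, (16) applies to $\hat f^*$. Its exponential factor is at most $n^{-c\hat\ell}$, and the second line is again $o(r_n)$.

Call $\varphi$ *admissible* if $\varphi=\phi_j(\cdot/2^i)$ for some $j\ge1$ and $i\in\mathbb Z$. In both cases above, for each fixed admissible $\varphi$, the estimator $\hat g_\varphi=\varphi(\Lambda/T)\tilde g_{I_\ell}$ is eventually a candidate, with penalty $o(T^{-2s})$. The rest of the proof is common to (i) and (ii), and its error terms are uniform on $\Omega_n$.

### 8.2 A compactness argument

Take any sequence $f_n\in\mathcal B(O_nS_0)$. It suffices to show that, along a subsequence, $T^{2s}$ times the risk at $f_n$ has upper limit at most $\mathcal C(\epsilon)$. Define
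$$\mu_n=T^{2s}\sum_{k\ge1}\|L_kf_n\|^2\delta_{k/T}.$$
By (6), $\mu_n([t,\infty))\lesssim t^{-2s}$, and $\mathcal B$ is relatively compact in $\mathrm L^2$. Along a subsequence, $O_n\to O$, $f_n\to f_0$ in $\mathrm L^2$, and $\mu_n\to\mu$ vaguely on $(0,\infty)$. Then $R_{f_n}\to R_0=R_{f_0}$ uniformly. Put $S=OS_0$. Since $\sigma(\partial S)=0$, the density $f_0$ vanishes almost everywhere outside $S$.

For fixed $i$, the sets of levels $\{j\le i\}$ and $\{|j-\log_2T|\le i\}$ are eventually disjoint. Pass to the limit on these levels in $[f_n]^q\le M^q$, and then let $i\to\infty$. This gives
$$[f_0]^q+\mathcal N(\mu)^q\le M^q. \tag{27}$$

### 8.3 Interior, boundary and exterior

Let $\Sigma=S\cup(-S)$, and let $\mathsf d(u)$ be the distance from $u$ to $\partial S\cup\partial(-S)$. For small $\delta>0$, partition the sphere into the symmetric sets
$$E_1=\{u\in\Sigma:\mathsf d>2\delta\},\qquad E_2=\{\mathsf d\le2\delta\},\qquad E_3=\{u\notin\Sigma:\mathsf d>2\delta\}.$$
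Let $G_k$ be a continuous even function with values in $[0,1]$, equal to 1 within distance $\delta/2$ of $E_k$ and to 0 beyond distance $\delta$. As $\ell\to\infty$, we have $\int_{E_k}\omega_u\,d\sigma(u)\le G_k+o(1)$ uniformly.

In (16), use an admissible $\varphi_k$ for all $u\in E_k$. The bounds below show that each $\hat g_{\varphi_k}$ has squared risk $O(T^{-2s})$. So, with $g_n=f_n-\check f_n$, the conditional risk at $f_n$ is at most
$$\sum_{k=1}^3\tfrac12\int G_k\,\mathbb E_X(\hat g_{\varphi_k}-g_n)^2d\sigma+o(T^{-2s}). \tag{28}$$

*Variance.* For continuous $G\ge0$,
$$\tfrac12\int G\operatorname{Var}_X(\hat g_\varphi)\,d\sigma=8\sum_{i\in I_\ell}W_i^2\,(1-R_{f_n}^2(X_i))\int G\,(\mathcal K^{-1}e_{X_i}^\varphi)^2d\sigma.$$
By (5) and (8), the last integral equals
$$T^\kappa\Big\{c_d\lambda^{-2}\,\mathsf FG(X_i)\int\varphi^2t^{\kappa-1}dt+o(1)\Big\}.$$
By (23) and $|I_\ell|/n\to1$, every continuous $G'\ge0$ satisfies $n\sum_iW_i^2G'(X_i)\le\int_{H^+}G'v\,d\sigma+o(1)$. Consequently
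$$\tfrac12T^{2s}\int G\operatorname{Var}_X(\hat g_\varphi)\,d\sigma\le D_G\,\mathsf V(\varphi)+o(1),$$
where
$$D_G=\frac{\gamma_d}2\int_{H^+}(1-R_0^2)\,v\,\mathsf FG\,d\sigma,\qquad\mathsf V(\varphi)=\epsilon\int\varphi^2t^{\kappa-1}dt.$$
Since $G_1\le\mathbf 1_\Sigma$ and $\mathsf F\mathbf 1_\Sigma=2\mathsf F\mathbf 1_S$, we have $D_{G_1}\le D(f_0,S)$. By (I), $D_{G_3}\le C$. The set $\{\mathsf d=0\}$ is null, so $\mathsf F\mathbf 1_{\{\mathsf d=0\}}=0$ almost everywhere. Dominated convergence then gives $D_{G_2}\to0$ as $\delta\to0$.

*Bias.* Put $b_n=(1-\varphi)(\Lambda/T)f_n$. By (24), $g_n-\mathbb E_X\hat g_\varphi=b_n-\check b_n+o(T^{-s})$ in $\mathrm L^2$. As $1-\varphi$ vanishes near 0, the tail bound on $\mu_n$ gives
$$T^{2s}\|b_n\|^2\to\mathsf B(\varphi)\triangleq\int(1-\varphi)^2d\mu.$$
By (4), $b_n=O(T^{-\infty})$ uniformly at distance at least $\delta/2$ from $O_nS_0$. For large $n$ we obtain the following bounds.

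- On $S\cap\operatorname{supp}G_1$, the function $\check b_n$ is negligible. By symmetry, $\frac12\int G_1(b_n-\check b_n)^2\le\|b_n\|^2+o(T^{-2s})$.
- The triangle inequality gives $\frac12\int G_2(b_n-\check b_n)^2\le2\|b_n\|^2$.
- On $\operatorname{supp}G_3$, both $b_n$ and $\check b_n$ are negligible.

The upper limit of $T^{2s}$ times (28) is therefore at most
$$\mathsf B(\varphi_1)+D(f_0,S)\mathsf V(\varphi_1)+2\mathsf B(\varphi_2)+D_{G_2}\mathsf V(\varphi_2)+C\,\mathsf V(\varphi_3).$$
Take $\varphi_2=\phi_1(\cdot/2^i)$ and $\varphi_3=\phi_1(2^i\cdot)$. The last three terms vanish when we let $\delta\to0$ and then $i\to\infty$.

### 8.4 Optimization of the filter

Let $y=\epsilon D(f_0,S)t^{\kappa-1}$, and let $a$ be the density of the absolutely continuous part of $\mu$. Define $\varphi^*=a/(a+y)$, except on a Lebesgue null set carrying the singular part of $\mu$, where $\varphi^*=1$. Then
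$$\int(1-\varphi^*)^2d\mu+\int(\varphi^*)^2y\,dt=\int\frac{ay}{a+y}\,dt.$$

Replace $\varphi^*$ by 1 on $[0,t_0]$ and by 0 on $[t_1,\infty)$. This costs at most $\int_0^{t_0}y\,dt+\mu([t_1,\infty))$, which can be made arbitrarily small. Approximate the result in $\mathrm L^2(\mu+y\,dt)$ by a smooth $[0,1]$-valued function that equals 1 near 0 and has compact support. By the choice of $(\phi_j)$, this function is a uniform limit of admissible functions that agree with it outside a fixed compact subset of $(0,\infty)$. Hence
$$\limsup T^{2s}\,\mathbb E\|\hat f-f_n\|^2\le\int\frac{ay}{a+y}\,dt$$
for either estimator of Section 8.1.

If $[f_0]=M$, then $\mu=0$ by (27), and the right side vanishes. Otherwise (27) gives $\mathcal N(a)\le M_{f_0}$, so the right side is at most $\mathcal L(\epsilon D(f_0,S),M_{f_0})\le\mathcal C(\epsilon)$. □

## 9 Proof of Theorem 7

### 9.1 A perturbation with a localized transform

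Let $e$ be the pole of $S$, and fix a unit vector $x_0\perp e$. Write $y=y_1x_0+y'$ for $y\in e^\perp$, and $x=z_0e+z_1x_0+z'$ for $x\in\mathbb S$, with $y',z'$ orthogonal to $e$ and $x_0$. Put $\varrho(x)=(z_0^2+|z'|^2)^{1/2}$.

Take a nonzero $\psi\in C_c^\infty((-1,1))$ orthogonal to the polynomials of degree at most $m$. Take a nonzero smooth $\chi$ supported in the unit ball of $\mathbb R^{m-1}$; this factor is omitted if $m=1$. For $T\ge1$, let $G_T\,d\sigma$ be the image of $T^{1/2}\psi(Ty_1)\chi(y')\,dy$ under $y\mapsto(e+y)/|e+y|$.

The functions $G_T$ are supported in a fixed compact subset of $S$. Differentiation and (7) give
$$\int G_T\,d\sigma=0,\qquad\|G_T\|\simeq1,\qquad\|G_T\|_\infty\lesssim T^{1/2},\qquad[G_T]\lesssim T^s.$$
We claim that
$$|\mathcal KG_T(x)|\lesssim T^{-1/2}(1+T\varrho(x))^{-m-1}. \tag{29}$$
Indeed,
$$\mathcal KG_T(x)=T^{1/2}\int\operatorname{sign}(z_0+z_1y_1+\langle z',y'\rangle)\,\psi(Ty_1)\chi(y')\,dy.$$
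This is always $O(T^{-1/2})$, so we may assume that $T\varrho\ge2$. If $|z_0|>|z'|+1/T$, the sign is constant on the support and the integral vanishes. Otherwise $|z'|\ge\varrho/4$. The integral in $y'$ is then a smooth function of $y_1$, whose derivative of order $m+1$ is $O(|z'|^{-m-1})$. Taylor's formula and the vanishing moments of $\psi$ give (29).

### 9.2 The design

Choose $T_i\uparrow\infty$ so fast that $\delta_i=i^2/\log T_i$ satisfies $\delta_i\Psi(|\mathbb S|T_i^m)\le2^{-i}$. Put
$$v_i=\delta_iT_i^m(1+T_i\varrho)^{-m-1},\qquad v=c_0\max\big(1,\sup_iv_i\big),$$
where $c_0\le|\mathbb S|$ makes $f_X=1/v$ a density on $H^+$. We have $\int v_i\,d\sigma\lesssim\delta_i$ and $v_i\le T_i^m$. So $v$ is finite almost everywhere, and
$$\int v\Psi(v)\,d\sigma\lesssim1+\sum_i\delta_i\Psi(|\mathbb S|T_i^m)<\infty.$$

### 9.3 Two hypotheses

Let $f_i=f_0+cT_i^{-s}G_{T_i}$ and $n_i=\lceil iT_i^{2s+\kappa}\rceil$. Since $s>1/2$ and $[f_0]<M$, we have $f_i\in\mathcal B(S)$ for a small fixed $c$ and all large $i$.

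The argument for (18) shows that $1-R_{f_0}^2$ is bounded below, uniformly in $i$, wherever $\mathcal KG_{T_i}\ne0$. By (29) and $f_X\lesssim1/v_i$, the chi-square divergence for one observation is
$$\int\frac{(R_{f_i}-R_{f_0})^2}{1-R_{f_0}^2}f_X\,d\sigma\lesssim\frac{T_i^{-2s-1-m}}{\delta_i}\int(1+T_i\varrho)^{-m-1}d\sigma\lesssim\frac{T_i^{-2s-\kappa}}{\delta_i}.$$
For $n_i$ observations, the second moment of the likelihood ratio under $f_0$ is thus at most $\exp(Ci/\delta_i)=T_i^{C/i}$. By the Cauchy–Schwarz inequality and the hypothesis on $\hat f$,
$$\mathbb E_{f_i}\|\hat f-f_0\|\lesssim\big(T_i^{C/i}n_i^{-\gamma}r_{n_i}\big)^{1/2}=o(T_i^{-s}).$$
Since $\|f_i-f_0\|\simeq T_i^{-s}$, it follows that
$$\mathbb E_{f_i}\|\hat f-f_i\|^2\gtrsim T_i^{-2s}\ge i^{2s/(2s+\kappa)}\,r_{n_i}.$$
Letting $i\to\infty$ proves the theorem. □
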